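\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Simultaneous Centrum Objectives for a Single Facility:\\
Short Proofs and Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider choosing one facility, or electing one candidate, from a finite set
of locations in a metric space. The $k$-\emph{centrum} cost of a location is the
sum of its $k$ largest distances to the clients. Han, Jerrett, and Anshelevich
found the best factor within which two such costs can always be approximated
together. They also proved that any $q\ge2$ of them can be approximated together
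within $\beta_q$, the root in $(2,3)$ of $\beta(\beta-2)^{q-1}=1$. We give short,
self-contained proofs of both theorems from one averaging lemma. For $q$
objectives, the original analysis of cycles in a directed graph is replaced by an
explicit rule: normalize the $q$ optimal values, weight them geometrically, and
take the optimum whose weighted value is smallest. Two lines of inequalities
verify the rule. The same two lines suggest a lower bound, and we prove that
$\beta_q$ is best possible for every $q\ge2$, in the worst case over metric
instances and sets of $q$ centrum objectives. The original paper left this open
for $q\ge4$.
\end{abstract}

\section{Introduction}
\label{section:intro}

A town that is about to build a clinic has more than one reasonable way to judge
a site. Some residents will ask for a short average trip, others for a short
longest trip, and others for good service to the worst-off tenth of the
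population. The same disagreement occurs in spatial voting, where distance
measures how much a voter dislikes a candidate. Can one outcome come close to
meeting all of these requests? If so, how do we recognize it?

Each request is a \emph{$k$-centrum} objective \cite{slater,tamir}: minimize
$c_k(A)$, the total distance from the chosen location $A$ to the $k$ clients
farthest from it. With $n$ clients, $c_1$ is the maximum distance and $c_n$ is
the sum. Given a set $\K\subseteq\{1,\dots,n\}$, we look for one location whose
cost $c_k$ is within a small factor of optimal for every $k\in\K$. Han, Jerrett,
and Anshelevich \cite{hja} showed that in every metric space some location
achieves a factor below $3$ that depends only on $|\K|$, and they determined the
exact factor for each pair of objectives. This paper gives simpler proofs of
these results.

\subsection{Our Contributions}

All results concern a single facility, chosen from a finite set in an arbitrary
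metric space. We first treat two objectives $c_k$ and $c_p$.
Theorem~\ref{theorem:two} is the tight bound of \cite[Theorem 3.8]{hja}, including
its exact dependence on $p/k$. The original proof passes through two trade-off
theorems for approximation ratios. We instead compare the \emph{normalized optimal
values} $r_k=\min_A c_k(A)/k$ and $r_p$. This comparison tells us which optimum to
choose, and one averaging inequality (Lemma~\ref{lemma:gap}) supplies all of the
geometry needed for the guarantee.

We then treat $q\ge2$ objectives $k_1<\dots<k_q$. Theorem~\ref{theorem:many} is the
$\beta_q$-approximation of \cite[Theorem 4.3]{hja}, and here the simplification is
greatest. The original proof forms a weighted directed graph on the optima and
finds a cycle of heavy edges if every optimum fails. It then multiplies
inequalities around the cycle, and compares the roots $\beta_j$ belonging to
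different cycle lengths to reach a contradiction. None of these steps is needed.
We choose $i$ to minimize
\[
   r_{k_i}\big/(\beta_q-2)^i
\]
and take the optimum for $c_{k_i}$. One line checks the objectives from $k_i$
upward, and one line checks the rest.

Finally, we build instances in which all $q$ choices are nearly tied under this
rule. They show that no factor smaller than $\beta_q$ holds for all sets of $q$
centrum objectives (Theorem~\ref{theorem:lower}), which answers a question from the
conclusion of \cite{hja}. The proofs of the two earlier theorems do not use this
construction.

\subsection{Related Work}

For all $n$ centrum objectives at once, Kumar and Kleinberg \cite{kk} obtained a
factor of $4$. Goel, Krishnaswamy, and Munagala \cite{gkm} studied the
corresponding \emph{fairness ratio} of voting rules. Goel, Hulett, and Krishnaswamy
\cite{ghk} showed that it exceeds the ratio for the sum objective by at most $2$,
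which gives a factor of $3$ for the optimum of $c_n$. Gkatzelis, Halpern, and Shah
\cite{ghs} achieved $3$ using only the voters' rankings.

The closest work is \cite{hja}, whose results we cite by their numbers in the arXiv
version. Han and Anshelevich \cite{ha} later carried those results over to certain
committee costs by a reduction to one facility. The single-facility problem is
also treated in the thesis \cite{thesis}, whose full text we have not consulted.
We know of no earlier proof of the two theorems simpler than that of \cite{hja},
and of no earlier matching lower bound for $q\ge4$.

We prove everything we use, but several ingredients come from earlier work.
Lemma~\ref{lemma:gap} is a normalized form of the estimates in
\cite[Theorem 3.6 and Lemma 4.5]{hja}, and its additive loss of at most $2$ goes
back to \cite{ghk}. Its proof uses the split of the clients from
\cite[Theorem 3.6]{hja} and the standard four-point inequality of metric voting
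(see \cite{gkm}). Our example for two objectives consists of the two examples of
\cite{hja}, placed in one picture, and our example for $q$ objectives extends the
cyclic pattern of their example for three \cite[Proposition 4.1]{hja}. Trading a
condition on cycles for weights on vertices is a familiar device from
shortest-path theory. What we add is the explicit rule, the shorter derivations,
and the lower bound for general $q$.

\section{Preliminaries and Notation}
\label{section:prelim}

An instance consists of a set $\C$ of $n$ clients and a finite nonempty set $\F$
of facility locations, in a metric space with distance $d$. Several clients may
occupy the same point. For $A\in\F$ and $1\le k\le n$, let
\[
   c_k(A)=\max_{S\subseteq\C,\ |S|=k}\ \sum_{u\in S}d(u,A),
   \qquad m_k(A)=\frac{c_k(A)}{k}.
\]
Let $O_k\in\F$ be any minimizer of $c_k$, and put $r_k=m_k(O_k)$. A location $A$ is
a \emph{$\beta$-approximation} for $c_k$ if $c_k(A)\le\beta\,c_k(O_k)$, or
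equivalently if $m_k(A)\le\beta r_k$.

As $k$ grows, the average of the $k$ largest distances cannot increase, and their
sum cannot decrease. That is,
\begin{equation}
\label{eq:mono}
   m_p(A)\ \le\ m_k(A)\ \le\ \frac pk\,m_p(A)\qquad\text{for } k\le p.
\end{equation}

\section{Simultaneously Approximating Two Objectives}
\label{section:two}

We begin with two objectives $c_k$ and $c_p$, for which the best guarantee depends
only on $p/k$.

\begin{theorem}[Han, Jerrett, and Anshelevich]
\label{theorem:two}
Let $1\le k<p\le n$ and $x=p/k$, and set
\[
   \beta=f(x)=
   \begin{cases}
      \sqrt{x} & \text{if } x\le4,\\[2pt]
      1-x^{-1}+\sqrt{(1-x^{-1})^2+1} & \text{if } x>4.
   \end{cases}
\]
In every instance, $O_k$ is a $\beta$-approximation for $c_p$, or $O_p$ is a
$\beta$-approximation for $c_k$. Moreover, for all such $k,p,n$ there is an
instance in which no location achieves a factor below $\beta$ for both objectives.
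\end{theorem}

In particular, a factor of $1+\sqrt2$ is available for every pair. The idea is that
$O_k$ is good for $c_p$ unless $r_p$ is much smaller than $r_k$. In that case we
want to use $O_p$, so we must bound the amount by which $m_k$ can exceed $m_p$.

\begin{lemma}
\label{lemma:gap}
For $1\le k<p\le n$ and every $A\in\F$,
\[
   m_k(A)-m_p(A)\ \le\ \max\{1,\ 2-2k/p\}\cdot r_k\ \le\ 2r_k.
\]
\end{lemma}

\begin{proof}
List the clients by decreasing distance from $A$. Let $S$ be the first $k$ of them
and $T$ the next $p-k$. For $u\in S$ and $v\in T$, the triangle inequality gives
\[
   d(u,A)-d(v,A)\ \le\ d(u,v)\ \le\ d(u,O_k)+d(v,O_k).
\]
Sum over all such pairs. The left side adds up to
$(p-k)c_k(A)-k\bigl(c_p(A)-c_k(A)\bigr)$, so
\[
   p\,c_k(A)-k\,c_p(A)\ \le\ (p-k)\,c_k(O_k)+k\,c_{p-k}(O_k).
\]
Put $h=\max\{k,p-k\}$. Then $c_{p-k}(O_k)\le c_h(O_k)\le h\,r_k$ by
\eqref{eq:mono}, so the right side is at most $k(p-k+h)\,r_k$. Dividing by $kp$
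proves the lemma.
\end{proof}

With this lemma, the theorem reduces to comparing $r_k$ with $\beta r_p$.

\begin{proof}[Proof of Theorem~\ref{theorem:two}]
By the definition of $f$ and the quadratic formula,
\begin{equation}
\label{eq:f}
   \beta=\frac{x}{\beta}\le2\quad\text{if } x\le4,
   \qquad\qquad
   \beta=\frac1\beta+2-\frac2x>2\quad\text{if } x>4.
\end{equation}
If $r_k\le\beta r_p$, then $m_p(O_k)\le r_k\le\beta r_p$ by \eqref{eq:mono}, and we
choose $O_k$. Otherwise $r_p<r_k/\beta$, and we choose $O_p$. By \eqref{eq:mono}
and Lemma~\ref{lemma:gap} respectively,
\[
   m_k(O_p)\le
   \begin{cases}
      x\,r_p & \text{if } x\le4,\\
      r_p+(2-2/x)\,r_k & \text{if } x>4,
   \end{cases}
\]
and in both cases this is at most $\beta r_k$ by \eqref{eq:f}.

For tightness, work in the Euclidean plane. Put $k$ clients at $(0,0)$ and the
others at $(\min\{\beta,2\},0)$. Let $\F=\{A,B\}$, where $B=(\beta,0)$ and $A$ is at
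distance $1$ from both client sites. Such a point exists because the sites are at
most $2$ apart. Then $m_k(A)=m_p(A)=1$ and $m_k(B)=\beta$. Also, $m_p(B)$ equals
$\beta/x$ if $x\le4$ and $\beta-2+2/x$ if $x>4$, which is $1/\beta$ in both cases by
\eqref{eq:f}. Hence $A$ loses a factor of $\beta$ on $c_p$, and $B$ loses a factor
of $\beta$ on $c_k$.
\end{proof}

The trade-off inequalities of \cite[Theorems 3.1, 3.6, and 3.7]{hja} were not
needed, but they follow as well. When the optimal costs are positive, write
$\alpha_k(A)=m_k(A)/r_k$. By \eqref{eq:mono} we have $r_p/r_k\le1/\alpha_p(O_k)$.
Dividing Lemma~\ref{lemma:gap} and \eqref{eq:mono} at $A=O_p$ by $r_k$ therefore
gives
\[
   \alpha_k(O_p)\le\frac1{\alpha_p(O_k)}+\max\Bigl\{1,\ 2-\frac{2k}{p}\Bigr\}
   \qquad\text{and}\qquad
   \alpha_k(O_p)\le\frac pk\cdot\frac1{\alpha_p(O_k)}.
\]

\section{Simultaneously Approximating Multiple Objectives}
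\label{section:many}

We now allow $q\ge2$ objectives, indexed by $\K=\{k_1,\dots,k_q\}$ with
$1\le k_1<\dots<k_q\le n$. Lemma~\ref{lemma:gap} already gives the known factor of
$3$, since $m_k(O_n)\le r_n+2r_k\le3r_k$. To do better, we choose among the $q$
optima according to their values.

The function $\beta(\beta-2)^{q-1}$ is continuous and strictly increasing for
$\beta\ge2$, with value $0$ at $2$ and value $3$ at $3$. Let $\beta_q\in(2,3)$ be
the point where it equals $1$, and put $t=\beta_q-2$. All we need about these
numbers is
\begin{equation}
\label{eq:t}
   0<t<1 \qquad\text{and}\qquad \beta_q\ =\ t+2\ =\ t^{1-q}.
\end{equation}
For example, $\beta_2=1+\sqrt2$ and $\beta_3=(3+\sqrt5)/2$. Since $t^{q-1}>1/3$, we
have $\beta_q\to3$ as $q\to\infty$.

\begin{theorem}[Han, Jerrett, and Anshelevich]
\label{theorem:many}
In every instance and for every set $\K$ of $q\ge2$ centrum objectives, one of
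$O_{k_1},\dots,O_{k_q}$ is a $\beta_q$-approximation for all objectives in $\K$.
\end{theorem}

\begin{proof}
Choose $i$ to minimize $r_{k_i}/t^i$, so that $r_{k_i}\le t^{i-j}r_{k_j}$ for every
$j$. Using \eqref{eq:mono} in the first line, Lemma~\ref{lemma:gap} in the second,
and \eqref{eq:t} in both, we get
\begin{align*}
   m_{k_j}(O_{k_i})&\ \le\ r_{k_i}\ \le\ t^{1-q}\,r_{k_j}\ =\ \beta_q\,r_{k_j}
      &&\text{for } j\ge i,\\
   m_{k_j}(O_{k_i})&\ \le\ r_{k_i}+2r_{k_j}\ \le\ (t+2)\,r_{k_j}\ =\ \beta_q\,r_{k_j}
      &&\text{for } j<i. \qedhere
\end{align*}
\end{proof}

This proof also indicates what a worst instance should look like. The values
$r_{k_i}$ should be close to $t^i$, so that the rule has nothing to gain from its
choice. The first optimum should then lose a factor of $t^{1-q}$ on the last
objective, and each later optimum should lose a factor of $t+2$ on the objective
just before its own. We next show that one metric can do all of this at once.

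\begin{theorem}
\label{theorem:lower}
For every $q\ge2$ and $\varepsilon>0$, there are an instance and a set $\K$ of $q$
centrum objectives such that no location in $\F$ is a
$(\beta_q-\varepsilon)$-approximation for all objectives in $\K$.
\end{theorem}

\begin{proof}
Take an integer $N\ge2$. Let $k_0=0$, let $k_j=N^j$ for $1\le j\le q$, and let
$n=k_q$. There are $q$ client sites $V_1,\dots,V_q$, with $k_j-k_{j-1}$ clients at
$V_j$, and $\F=\{A_1,\dots,A_q\}$. Join $A_i$ to each of $V_i,\dots,V_q$ by an edge
of length $t^i$, and let $d$ be the shortest-path metric of this connected graph.
We claim that
\begin{equation}
\label{eq:dist}
   d(V_j,A_i)=
   \begin{cases}
      t^i & \text{if } j\ge i,\\
      t^i+2t^j & \text{if } j<i,
   \end{cases}
\end{equation}
as illustrated in Table~\ref{tab:lower}. The first case holds because every edge at
$A_i$ has length $t^i$. If $j<i$, a path from $V_j$ to $A_i$ starts by entering and
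leaving some $A_h$ with $h\le j$, at cost $2t^h\ge2t^j$, and it ends with a further
edge of length $t^i$. The path $V_j,A_j,V_q,A_i$ attains this total, which proves
\eqref{eq:dist}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $V_1$ & $V_2$ & $V_3$ & $V_4$\\ \hline
$A_1$ & $t$ & $t$ & $t$ & $\boxed{t}$\\ \hline
$A_2$ & $\boxed{t^2+2t}$ & $t^2$ & $t^2$ & $t^2$\\ \hline
$A_3$ & $t^3+2t$ & $\boxed{t^3+2t^2}$ & $t^3$ & $t^3$\\ \hline
$A_4$ & $t^4+2t$ & $t^4+2t^2$ & $\boxed{t^4+2t^3}$ & $t^4$\\ \hline
\end{tabular}
\caption{The distances for $q=4$. Each boxed entry is $\beta_4$ times the diagonal
entry of its column.}
\label{tab:lower}
\end{table}

All clients are at distance $t^i$ from $A_i$, except for $k_{i-1}$ clients who are
farther by at most $2$. Hence, with $\eta=2/(Nt^q)$,
\[
   0\ <\ r_{k_i}\ \le\ m_{k_i}(A_i)\ \le\ t^i+\frac2N\ \le\ (1+\eta)\,t^i
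   \qquad\text{for } 1\le i\le q.
\]
On the other hand, every client is at distance $t$ from $A_1$, and for $i\ge2$ the
$k_{i-1}$ clients at $V_1,\dots,V_{i-1}$ are at distance at least $t^i+2t^{i-1}$
from $A_i$. By \eqref{eq:t},
\[
   m_{k_q}(A_1)=\beta_q\,t^q,
   \qquad
   m_{k_{i-1}}(A_i)\ge\beta_q\,t^{i-1}\quad\text{for } 2\le i\le q.
\]
Thus every location loses a factor of at least $\beta_q/(1+\eta)$ on some objective
in $\K=\{k_1,\dots,k_q\}$. For large $N$ this exceeds $\beta_q-\varepsilon$.
\end{proof}

The value $\beta_q$ is approached but never attained. To see this, fix $\K$ and let
$\lambda=\max\{1,2-2k_1/k_q\}<2$. Run the proof of Theorem~\ref{theorem:many} with
any $s\in(0,1)$ in place of $t$, using the sharper bound in Lemma~\ref{lemma:gap}.
The resulting factor is $\max\{s^{1-q},s+\lambda\}$, which is below $\beta_q$ when
$s$ is slightly larger than $t$. Accordingly, the three-objective example of
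\cite{hja}, whose costs are computed approximately there, should also be read as a
limit.

\section{Conclusion}

For one facility in a metric space, the normalized optimal values suffice to
identify an optimum that is good for several centrum objectives. One averaging
lemma and one comparison of these values give both the exact two-objective bound
and the $q$-objective bound of \cite{hja}. The latter is best possible among
guarantees that depend only on $q$.

We have not determined the best factor for a prescribed set of three or more
objectives, which by the last remark is strictly below $\beta_q$. Also, our lower
bound for general $q$ uses a graph metric. We leave open how much of it survives on
the line or in Euclidean space.

\end{document}
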